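\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathbf{I}_1}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\hm}{h_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Mesh conditions for the unconditional convergence of
semi-Lagrangian schemes for HJB equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the semi-Lagrangian scheme with piecewise linear interpolation
for finite horizon control problems with bounded Lipschitz data, on arbitrary
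simplicial meshes of a convex polytope. We ask on which meshes it converges
with no relation between the time step $\dt$ and the mesh size $\dx$. In the
plane this happens if and only if a length $\rho$, obtained from the mesh by
a convex program, tends to zero. There is one version of $\rho$ for invariant
domains and one for exact exterior data. In the latter setting, the bound
$O(\dt+\dx)$ holds for all planar problems with a $C^{1,1}$ value function if
and only if $\rho=O(\dx)$. The proof shows, by a topological argument, that
in the plane convergence for very small time steps implies convergence for
all vanishing time steps. This fails in dimension three: we construct meshes
on which the scheme converges for $\dt\ll\dx^2$ and for $\dt\gg\dx^2$, but
not for a step of order $\dx^2$. The sufficient condition holds in every
dimension and, on invariant domains, covers all Delaunay meshes.
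\end{abstract}

\section{Introduction}

The value function of an optimal control problem solves a
Hamilton--Jacobi--Bellman (HJB) equation \cite{BCD}. Semi-Lagrangian (SL)
schemes \cite{FF} approximate it by following the dynamics for one time step
from each node and interpolating at the point reached. With piecewise linear
interpolation they are monotone and stable for any shape of the elements and
any Courant number.

Convergence is a different matter. The finite horizon estimate of Falcone and
Giorgi \cite{FG} is $O(\sqrt{\dt}+\dx/\sqrt{\dt})$, and gives no information
unless $\dt\gg\dx^2$. On Cartesian or shape-regular meshes it is well known
that the interpolation error is small near the nodes, so that consistency
survives as $\dt\to0$ (see e.g.\ \cite{FF}). Bounds that are linear in $\dt$
and $\dx$ have been proposed by de Frutos and Novo \cite{DN1,DN2} and by Alla
and Mayer \cite{AM}. The constants in \cite{AM,DN2} involve the Lipschitz
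constant of the interpolated dynamics, and so depend on the shape of the
elements.

This work asks on which meshes the negative power of $\dt$ can be removed. We
have not found this question in the literature. We work on a convex polytope
with bounded Lipschitz data, and we assume either that the domain is
invariant or that exact values are used outside it. In each of the two
settings we associate a length $\rho$ with the mesh and prove, in every
dimension, that the error is
\[
O\big(\sqrt{\dt+\rho}\,\big)\ \text{ in general},\qquad
O(\dt+\rho)\ \text{ if the value function is } C^{1,1},
\]
with constants that do not depend on the mesh. The length $\rho$ is at most
the largest circumradius. For invariant domains it is at most $\dx$ on every
Delaunay mesh, however flat its elements are.

Our main result, Theorem \ref{th:main}, is the converse in the plane. The
scheme converges for all problems and all vanishing time steps if and only if
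$\rho\to0$. With exact exterior data, the linear bound holds for all
$C^{1,1}$ value functions if and only if $\rho=O(\dx)$.

The difficulty is that a small time step only probes the directions that lead
from a vertex into an element. Convergence therefore gives one-sided, local
information. We prove that the lowest piecewise linear surface which lies
above a convex obstacle and satisfies these one-sided constraints satisfies
the constraints in all directions. This relies on the topology of the plane.

Conditions on degenerate meshes have a long history for finite elements.
They include the maximum angle condition \cite{BA}, the circumradius
condition \cite{KT}, the observation that refinements of a good mesh are good
\cite{HKK}, and the separate necessary and sufficient conditions of Ku\v{c}era
\cite{Ku}, who uses the function $|x|^2$ and corrections of its nodal values.
For conservation laws, Elling \cite{El} shows that flat cells can produce
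numerical diffusion that does not vanish. We also borrow the lifting to a
paraboloid from the theory of power diagrams \cite{Au}, and the idea of a
corrector attached to the mesh from \cite{BGP}.

We end with two explicit examples. The first shows that the square root above
is sharp. It also shows that the linear bounds stated in \cite{AM,DN2} cannot
hold for all Lipschitz data, which is why we study them for $C^{1,1}$ value
functions. The second shows that in dimension three the scheme may converge
for small and for large time steps, and fail in between.

Section \ref{sec:2} sets up the problem and the scheme. Section \ref{sec:3}
proves the upper and lower bounds. Section \ref{sec:4} contains the examples,
and Section \ref{sec:5} lists what remains open.

\section{Optimal control problem}\label{sec:2}

Let $U$ be a compact subset of a Euclidean space, $T>0$ and $\lambda\ge0$.
For a measurable control $u$ with values in $U$, let $y$ solve
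$\dot y(s)=f(y(s),s,u(s))$ with $y(t)=x\in\R^d$. The value function is
\[
v(x,t)=\inf_u\left\{\int_t^T g(y(s),s,u(s))e^{-\lambda(s-t)}\,ds
+e^{-\lambda(T-t)}\psi(y(T))\right\}.
\]
For bounded Lipschitz data, $v$ is bounded and Lipschitz, satisfies the
Dynamic Programming Principle (DPP), and is the viscosity solution \cite{BCD}
of
\begin{equation}\label{eq:HJB}
-v_t+\lambda v+\sup_{u\in U}\{-f\cdot\nabla v-g\}=0,\qquad v(\cdot,T)=\psi.
\end{equation}

\paragraph{Time discretization.}
Let $\dt=T/N$ with $\lambda\dt\le1$, and put $t_n=n\dt$ and
$v^n=v(\cdot,t_n)$. One time step is described by the operator
\[
\B_n[\phi](x)=\inf_{u\in U}\big\{\dt\,g(x,t_n,u)
+(1-\lambda\dt)\,\phi(x+\dt f(x,t_n,u))\big\}.
\]
We call the points $x+\dt f(x,t_n,u)$ the \emph{feet} of $x$.

\paragraph{Space discretization.}
Let $\Omega\subset\R^d$ be a compact convex polytope with nonempty interior
and diameter $D$. Let $\T$ be any conforming mesh of $\Omega$ made of
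nondegenerate closed simplices, with nodes $x_1,\dots,x_{N_x}$. We write $\dx$
for the largest diameter and $\hm$ for the smallest altitude of the
simplices. The space of continuous piecewise affine functions is $\W$, and
$\I$ is nodal interpolation. The scheme defines $V^n\in\W$ by
\begin{equation}\label{eq:SL}
V^N(x_i)=\psi(x_i),\qquad V^n(x_i)=\B_n[V^{n+1}](x_i),\quad n=N-1,\dots,0.
\end{equation}
The problem is called \emph{invariant} if, for some $\tau>0$,
\begin{equation}\label{eq:inv}
x+\tau f(x,t,u)\in\Omega\qquad\text{for all }x\in\Omega,\ t\in[0,T],\ u\in U.
\end{equation}
This is the setting of \cite{AM,DN2}, and no foot leaves $\Omega$ when
$\dt\le\tau$. In general we use exact exterior data, that is, $V^n=v^n$
outside $\Omega$. This separates the effect of the mesh from that of a
boundary condition. The error is measured by
\[
\|v-V\|_\infty=\max_{n,i}|v^n(x_i)-V^n(x_i)|.
\]

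\paragraph{First error estimate.}
For invariant problems with bounded Lipschitz data, the estimate of
\cite{FG}, in the form recalled in \cite{AM}, is
\begin{equation}\label{eq:FG}
\|v-V\|_\infty\le C\Big(\sqrt{\dt}+\frac{\dx}{\sqrt{\dt}}\Big).
\end{equation}
We recover it below, with or without invariance, from Lemma
\ref{le:corrector}.

\section{Error estimates}\label{sec:3}

Every problem considered from now on satisfies the following hypotheses.
\begin{enumerate}[label={(H\textsubscript{\arabic*})}]
\item $f$ and $g$ are bounded, continuous, and Lipschitz in $(x,t)$ uniformly
in $u$. We put $M=\sup|f|$, where $|\cdot|$ is the Euclidean norm.
\item $\psi$ is bounded and Lipschitz.
\end{enumerate}
A problem is called \emph{regular} if, in addition, $v$ is $C^1$ on
$\R^d\times[0,T]$ with Lipschitz derivatives. Constants $C$ may depend on the
problem and on $\Omega$, but never on $\T$ or $\dt$.

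\paragraph{The radii of a mesh.}
Let $q(x)=|x|^2$. For $w\in\W$ and $S\in\T$, let $w_S$ be the affine function
on $\R^d$ that equals $w$ on $S$. For a vertex $x_i$ of $S$, the \emph{cone}
$C_{S,i}$ is the set of points whose barycentric coordinates in $S$ are
nonnegative, except possibly the one of $x_i$. The cones at $x_i$ cover
$\Omega$. We will use two elementary facts.
\begin{enumerate}[label={(F\textsubscript{\arabic*})}]
\item\label{F1} A point of $C_{S,i}$ within distance $\hm$ of $x_i$ lies in
$S$.
\item\label{F2} An affine function that vanishes at $x_i$ and is nonpositive
at the other vertices of $S$ is nonpositive on $C_{S,i}$.
\end{enumerate}
For $P=\R^d$ or $P=\Omega$, define the \emph{lifting radius} $\rho_P$ and the
\emph{forward radius} $\rho_P^+$ by
\begin{align*}
\rho_P^2&=\min\Big\{\max_i\,(q-w)(x_i):\ w\in\W,\ w_S\le q\text{ on }P
\text{ for all }S\Big\},\\
(\rho_P^+)^2&=\min\Big\{\max_i\,(q-w)(x_i):\ w\in\W,\ w_S\le q\text{ on }
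P\cap C_{S,j}\text{ for all cones}\Big\}.
\end{align*}
We drop the subscript when $P=\R^d$. The minima exist by compactness. Taking
for $w$ a tangent plane of $q$ at a point of $\Omega$, we see that
$\rho_P^+\le\rho_P\le\rho\le D$.

\begin{remark}
For $P=\R^d$ the constraint on $S$ is the convex quadratic inequality
$w_S(0)+|\nabla w_S|^2/4\le0$. Putting $r_i^2=(q-w)(x_i)$, it says that some
point of $\R^{d+1}$ is at distance $r_i$ from each vertex $x_i$ of $S$. So
$\rho$ is the least $R$ for which the nodes can be given lengths $r_i\le R$
such that every simplex is the base of a possibly flat pyramid with these
lateral edges.
\end{remark}

\begin{lemma}\label{le:radii}
\begin{enumerate}[label=(\alph*)]
\item $\rho$ is at most the largest circumradius of the simplices.
\item If $\T$ is a Delaunay mesh, then $\rho_\Omega\le\dx$.
\item $\rho_P$ does not increase when the mesh is subdivided.
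\item If $w$ attains $\rho$, then $|\nabla w_S-2x|\le2\rho$ for all $x\in S$.
In particular, $\dx\le2\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $S$ has circumcenter $c_S$ and circumradius $R_S$, then
$(\I[q])_S-q=R_S^2-|\cdot-c_S|^2$. So $w=\I[q]-\max_S R_S^2$ gives (a).
If $y\in S$ has barycentric coordinates $\mu_j$, then
\begin{equation}\label{eq:var}
0\le\I[q](y)-q(y)=\sum_j\mu_j|x_j-y|^2\le\dx^2.
\end{equation}
On a Delaunay mesh no node lies inside a circumsphere. Hence
$(\I[q])_S\le\I[q]$ at the nodes, and so on $\Omega$, and $w=\I[q]-\dx^2$
gives (b). Since $q$ is convex, an inequality $q-w\le R^2$ at the nodes holds
on all of $\Omega$, which gives (c). Finally, $w_S(p)\le q(p)$ at
$p=\nabla w_S/2$ reads $|p-x|^2\le q(x)-w(x)$ for $x\in S$, which gives (d).
\end{proof}

A unit vector $e$ is \emph{inward} at $x_i$ if $x_i+se\in\Omega$ for small
$s>0$, and $\partial_e$ denotes the one-sided derivative along it. We say
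that $w\in\W$ has \emph{slope excess} at most $\kappa$ if
\[
\partial_e w(x_i)\le2x_i\cdot e+\kappa\qquad
\text{for all nodes $x_i$ and all inward $e$}.
\]
For a vertex $x_i$ of $S$ we have the identity
\begin{equation}\label{eq:id}
w_S(p)-q(p)=(w-q)(x_i)+(\nabla w_S-2x_i)\cdot(p-x_i)-|p-x_i|^2.
\end{equation}
Suppose that $w$ has slope excess at most $\kappa$ and $0\le w-q\le m$ at the
nodes. By \eqref{eq:id}, the function $w-m-\kappa^2/4$ competes in the
definition of $\rho^+$. Therefore
\begin{equation}\label{eq:excess}
(\rho^+)^2\le m+\kappa^2/4.
\end{equation}

\paragraph{Upper bounds.}
The next lemma replaces the usual consistency estimate, which may fail on
flat elements. Its second step is the standard regularization argument for
monotone schemes, which goes back to \cite{CL}.

\begin{lemma}\label{le:corrector}
Let $w\in\W$, $z=w-q$ and $\eps\ge0$. Assume that
\[
|z(x_i)|\le\eps\qquad\text{and}\qquad z(y)\le z(x_i)+\eps\dt
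\]
for every node $x_i$ and every foot $y\in\Omega$ of $x_i$. Then
$\|v-V\|_\infty\le C\sqrt{\dt+\eps}$. If the problem is regular, then
$\|v-V\|_\infty\le C(\dt+\eps)$.
\end{lemma}

\begin{proof}
\textbf{Step 1. Comparison.}
Let $A,\delta\ge0$, and let $\phi^n:\R^d\to\R$ satisfy
\begin{equation}\label{eq:super}
\phi^n-Aq\ \text{is concave},\qquad|\phi^n-v^n|\le\delta,\qquad
\B_n[\phi^{n+1}]\le\phi^n+\delta\dt.
\end{equation}
Put $c_n=(1+T-t_n)(\delta+A\eps)$. We claim that $V^n\le\phi^n+Az+c_n$ at the
nodes. This is clear for $n=N$. If it holds for $n+1$, then it holds on all
of $\Omega$ at that level, because $\phi^{n+1}+Az$ is concave on each
simplex. So every foot $y\in\Omega$ of $x_i$ satisfies
\[
V^{n+1}(y)\le\phi^{n+1}(y)+\gamma,\qquad
\gamma:=Az(x_i)+A\eps\dt+c_{n+1}.
\]
Since $\gamma\ge\delta$, this also holds for the feet outside $\Omega$. Hence
$V^n(x_i)\le\phi^n(x_i)+\delta\dt+\gamma$, which proves the claim. We obtain
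\[
V^n(x_i)-v^n(x_i)\le(2+T)(\delta+A\eps).
\]
Suppose instead that $\phi^n+Aq$ is convex, $|\phi^n-v^n|\le\delta$ and
$\B_n[\phi^{n+1}]\ge\phi^n-\delta\dt$. The same induction gives
$V^n\ge\phi^n-Az-c_n$ at the nodes, and so the same bound for $v^n-V^n$.

For a regular problem, Taylor's formula and \eqref{eq:HJB} show that
$\phi^n=v^n$ meets both sets of conditions with $A=C$ and $\delta=C\dt$.

\step{Step 2. Lipschitz data.}
Define $\overline\B_n$ like $\B_n$, but with $(f,g)$ ranging over the convex
hull of $\{(f,g)(x,t_n,u):u\in U\}$. This hull is the set of averages along
measurable controls. Freezing $(x,t)$ in the DPP therefore gives
$|\overline\B_n[v^{n+1}]-v^n|\le C\dt^2$. As $f$, $g$ and $v$ are Lipschitz,
\begin{equation}\label{eq:shift}
\big|\overline\B_n[v^{n+1}(\cdot+\xi)](x)-v^n(x+\xi)\big|
\le C\dt\,(\dt+|\xi|).
\end{equation}
For $\alpha>0$, let $\phi^n(x)=\min_\xi\{v^n(x+\xi)+|\xi|^2/\alpha\}$. Then
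$\phi^n-q/\alpha$ is concave, $|\phi^n-v^n|\le C\alpha$, and a minimizer
satisfies $|\xi|\le C\alpha$. Take a minimizer $\xi$ for $\phi^n(x)$. From
$\phi^{n+1}\le v^{n+1}(\cdot+\xi)+|\xi|^2/\alpha$ and \eqref{eq:shift} we get
\[
\overline\B_n[\phi^{n+1}](x)\le\phi^n(x)+C\dt\,(\dt+\alpha).
\]
The function $\phi^{n+1}-|\cdot-x|^2/\alpha$ is concave, and a concave
function has the same infimum on a set and on its convex hull. Hence
$\B_n[\phi^{n+1}]\le\overline\B_n[\phi^{n+1}]+M^2\dt^2/\alpha$. Thus
\eqref{eq:super} holds with $A=1/\alpha$ and
$\delta=C(\alpha+\dt+\dt/\alpha)$.

The opposite conditions hold for $\max_\xi\{v^n(x+\xi)-|\xi|^2/\alpha\}$, by
\eqref{eq:shift} and $\B_n\ge\overline\B_n$. The choice
$\alpha=\sqrt{\dt+\eps}$ ends the proof.
\end{proof}

By \eqref{eq:var} one may always take $w=\I[q]$ and $\eps=\dx^2/\dt$, which
gives \eqref{eq:FG}. Other nodal values lead to a bound with no negative
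power of $\dt$.

\begin{theorem}\label{th:upper}
Let $d\ge1$. Take $P=\R^d$, or take $P=\Omega$ if \eqref{eq:inv} holds and
$\dt\le\tau$. Then
\[
\|v-V\|_\infty\le C\sqrt{\dt+\rho_P},
\]
and $\|v-V\|_\infty\le C(\dt+\rho_P)$ if the problem is regular. If
$M\dt\le\hm$, both bounds hold with $\rho_P^+$ in place of $\rho_P$.
\end{theorem}

\begin{proof}
Let $w$ attain $R=\rho_P$ and put $z=w-q$, so that $-R^2\le z\le0$ at the
nodes. Let $\vartheta=\max\{\dt,\min(R,\tau)\}$, where $\tau=\infty$ if
$P=\R^d$. For a foot $y=x_i+\dt f\in\Omega$, set
\[
p=x_i+\vartheta f\in P,\qquad s=\dt/\vartheta\in(0,1],
\]
so that $y=(1-s)x_i+sp$. The function $F(\sigma)=w(x_i+\sigma(p-x_i))$ is
piecewise affine on $[0,s]$. On each piece,
$F+(1-\sigma)F'=w_S(p)\le q(p)$ for some $S$. Hence $(F-q(p))/(1-\sigma)$ is
nonincreasing, and
\[
w(y)\le(1-s)w(x_i)+sq(p).
\]
Subtracting $q(y)=(1-s)q(x_i)+sq(p)-s(1-s)|p-x_i|^2$ and using $R\le D$, we
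find
\[
z(y)-z(x_i)\le\dt\Big(\frac{R^2}{\vartheta}+M^2\vartheta\Big)
\le C\dt\,(R+\dt).
\]
So Lemma \ref{le:corrector} applies with $\eps=C(R+\dt)$.

If $M\dt\le\hm$, then by \ref{F1} the segment $[x_i,y]$ lies in one simplex
$S$ with vertex $x_i$, and $p\in C_{S,i}$. Only the constraints defining
$\rho_P^+$ are then used.
\end{proof}

\begin{remark}
By Lemma \ref{le:radii}(b), an invariant problem has error at most
$C\sqrt{\dt+\dx}$ on every Delaunay mesh, for all $\dt\le\tau$. If it is also
regular, the error is at most $C(\dt+\dx)$.
\end{remark}

\paragraph{Two reference problems.}
Fix $\chi\in C_c^\infty(\R^d)$ equal to $q$ near $\Omega$, and let $\Pi$ be
the projection onto $\Omega$. We take $\lambda=0$, $\psi=-\chi$ and
$g=\nabla\chi\cdot f$, with one of the dynamics
\[
\text{(R1)}\quad f=u,\ \ |u|\le1,\qquad\qquad
\text{(R2)}\quad f=u-\Pi x,\ \ u\in\Omega.
\]
Every control has cost $-\chi(x)$, so $v=-\chi$ and both problems are
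regular. Problem (R2) is invariant with $\tau=1$. We denote the errors for
(R1) and (R2) by $E=E(\T,\dt)$ and $E_\Omega=E_\Omega(\T,\dt)$.

\begin{lemma}\label{le:ref}
\begin{enumerate}[label=(\alph*)]
\item There is $w\in\W$ with $0\le w-q\le E$ at the nodes and
\begin{equation}\label{eq:avg}
w(y)-w(x_i)\le2x_i\cdot(y-x_i)+E\dt/T
\end{equation}
whenever $y\in\Omega$ and $|y-x_i|\le\dt$. If $\dt\le\hm$, then $w$ has slope
excess at most $E/T$.
\item If $D\dt\le\hm$, then $(\rho_\Omega^+)^2\le(1+1/T)E_\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $W^n=-V^n$. For both problems, \eqref{eq:SL} gives
\begin{equation}\label{eq:W}
W^n(x_i)\ge W^{n+1}(y)-2x_i\cdot(y-x_i)
\end{equation}
for every foot $y\in\Omega$ of $x_i$. The choice $y=x_i$ shows that
$W^n\ge W^N=q$ at the nodes. Let $w=\frac1N\sum_{n=1}^NW^n$. Averaging
\eqref{eq:W} over $n=0,\dots,N-1$ gives \eqref{eq:avg} for (R1), because
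$(W^0-W^N)(x_i)/N\le E\dt/T$. If $\dt\le\hm$, we take $y=x_i+\dt\,e$ and use
\ref{F1}.

For (R2), let $p\in\Omega\cap C_{S,i}$. The foot $x_i+\dt(p-x_i)$ lies in
$S$, so the same average gives
$(\nabla w_S-2x_i)\cdot(p-x_i)\le E_\Omega/T$. By \eqref{eq:id}, the function
$w-(1+1/T)E_\Omega$ competes in the definition of $\rho_\Omega^+$.
\end{proof}

\begin{remark}
Since $q(y)\ge q(x_i)+2x_i\cdot(y-x_i)$, the function in (a) satisfies the
hypotheses of Lemma \ref{le:corrector} with $\eps=CE$ for every problem with
$M\le1$. So in any dimension, for the same $\T$, $T$ and $\dt$, all these
problems have error at most $C\sqrt{\dt+E}$. This is an analogue of
Korovkin's principle \cite{Ko} that positive operators are tested by
quadratics.
\end{remark}

\paragraph{Lower bounds in the plane.}
Small time steps control $\rho_P^+$, whereas arbitrary time steps are
controlled by $\rho_P$. We now show that the two radii coincide for $d=2$.
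The first step of the next proof is a variant, on a covering space, of the
acyclicity of depth orders in the plane \cite{GY}.

\begin{lemma}\label{le:top}
Let $d=2$, and let $k\in\R^2$ lie on no line through two nodes. Let $Z$ be a
set of nodes such that
\begin{equation}\label{eq:succ}
x_i\in Z\ \text{ and }\ k\in C_{S,i}\setminus S\quad\Longrightarrow\quad
\text{another vertex of $S$ is in $Z$}.
\end{equation}
Let $S_0\in\T$ have vertices $a\notin Z$ and $b,c\in Z$, with $a$ interior to
the triangle $bck$. Then every node joined to $a$ by a path of edges that
avoids $Z$ lies in $H=\operatorname{conv}(Z\cup\{k\})$.
\end{lemma}

\begin{proof}
Let $X$ be the universal cover of $\R^2\setminus\{k\}$. With polar
coordinates $(r,\theta)$ centered at $k$, the map $(\log r,\theta)$
identifies $X$ with a plane. We lift to $X$ all nodes, all edges, and all
triangles that do not contain $k$. A compact subset of $X$ meets finitely
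many of them, and $\theta$ is strictly monotone along each edge. For lifted
triangles with a common edge, we write $S\to S'$ if, after projection, $k$
and $S'$ lie on the same side of the line of that edge.

\step{Step 1. The relation $\to$ has no cycles.}
Otherwise take a shortest cycle. Join the centroids of its triangles through
the midpoints of the common edges. This gives a Jordan curve $J\subset X$
that projects into the interior of $\Omega$. Each edge met by $J$ is crossed
once, so it has exactly one endpoint inside $J$. Every crossing is towards
the side of $k$, so the endpoint with smaller $\theta$ is always on the same
side of $J$. Changing the sign of $\theta$ if necessary, we may assume that
it is always inside.

Let $x$ minimize $\theta$ among the nodes inside $J$. It does not project to
$\partial\Omega$. Indeed, a boundary node is the origin of a half-line that
avoids $k$ and the interior of $\Omega$, and a lift of this half-line is
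unbounded and misses $J$. So $x$ is an interior node and has a neighbor with
smaller $\theta$. This neighbor is outside $J$. The edge joining them is
therefore crossed, with the wrong endpoint inside. This is a contradiction.

\step{Step 2. Two paths in $Z$.}
Consider a lift $x$ of a node $x_i\in Z$. At most one cone at $x_i$ contains
$k$. If $k\in C_{S,i}\setminus S$, let $S(x)$ be the lift of $S$ at $x$, and
use \eqref{eq:succ} to choose another vertex of $S(x)$ over $Z$ as the
\emph{successor} of $x$. Otherwise we call $x$ \emph{terminal}. In that case
the segment $(x_i,k]$ lies in the interior of a triangle or outside $\Omega$,
and meets no edge.

If a nonterminal $x$ is a vertex of a lifted triangle $S\ne S(x)$, then there
is a directed path from $S$ to $S(x)$. To see this, rotate a direction at $x$
from the interior of $S$ to the direction of $k$, through an angle less than
$\pi$. By convexity it keeps pointing into the interior of $\Omega$. It
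crosses each edge towards the side of $k$, and none of the triangles it
visits contains $k$.

Fix a lift of $S_0$, and follow the successors $b=b_0,b_1,\dots$ A point of
two different cones of a triangle lies in that triangle. So
$S(b_{j+1})\ne S(b_j)$ whenever both are defined. Also $S(b_0)\ne S_0$, since
two barycentric coordinates of $k$ in $S_0$ are negative. Hence each triangle
of the sequence $S_0,S(b_0),S(b_1),\dots$ is reached from the previous one by
a nonempty directed path. By Step 1 the nodes $b_j$ are distinct.

Join these nodes by edges and, if a terminal node is reached, continue
radially towards $k$. This defines a curve $\gamma_b$ that eventually leaves
every compact subset of $X$ and projects into $H$. Define $\gamma_c$ in the
same way. Together with the edge $bc$, they form a proper curve
$\gamma:\R\to X$.

\step{Step 3. A half-line that crosses $\gamma$ once.}
Let $\sigma$ be the lifted half-line that starts at $a$ and points away from
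$k$. It passes through $S_0$, crosses $bc$ transversally, and contains no
node other than $a$. It misses the radial parts of $\gamma_b$ and $\gamma_c$,
which lie on other lines through $k$.

Suppose that $\sigma$ meets an edge $b_jb_{j+1}$. Then it meets the interior
of $S(b_j)$. Follow $\sigma$ back from there to $S_0$. We stay in $\Omega$ by
convexity and cross every edge towards the side of $k$. We do not enter a
triangle containing $k$, since $a$ would be interior to it. Thus either
$S(b_j)=S_0$ or there is a directed path from $S(b_j)$ to $S_0$. With Step 2
this gives a cycle, which is impossible. The same argument applies to
$\gamma_c$. So $\gamma$ crosses $\sigma$ exactly once.

\step{Conclusion.}
Suppose that a path of edges avoiding $Z$ joins $a$ to a node outside $H$.
Extend it from that node by the half-line pointing away from $k$, which
misses $H$. The lift of the extended path that starts at $a$ is disjoint from
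$\gamma$. Join it to $\sigma$ along $\{r=r_0\}$, with $r_0$ large. We obtain
a closed curve in the plane $X$ that meets the proper curve $\gamma$ once,
transversally. This is impossible, because their intersection number modulo
$2$ is zero.
\end{proof}

\begin{theorem}\label{th:min}
Let $d=2$. Let $\Phi\in C^1(\R^2)$ be strongly convex, and let $\beta\le\Phi$
be a convex function on $\R^2$. Assume that
\[
\mathcal F=\{w\in\W:\ w\ge\beta\text{ at the nodes},\
w_S\le\Phi\text{ on every cone }C_{S,i}\}
\]
is not empty, and let $w$ minimize $\sum_iw(x_i)$ on this compact set. Then
$w_S\le\Phi$ on all of $\R^2$ for every $S$. In particular,
\[
\rho=\rho^+\qquad\text{and}\qquad\rho_\Omega=\rho_\Omega^+.
\]
\end{theorem}

\begin{proof}
Let $\ell_k$ denote the affine function tangent to $\Phi$ at $k$. Suppose
that $G=\{w_{S_0}>\Phi\}$ is not empty for some $S_0$.

\step{Step 1. Choice of a tangent plane.}
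The set $G$ is open, bounded and convex, and it avoids the three cones of
$S_0$. The complement of these cones consists of three disjoint open sets, in
each of which two barycentric coordinates are negative. So we can name the
vertices $a,b,c$ in such a way that the coordinates satisfy $\mu_b,\mu_c<0$
and $\mu_a>1$ on $G$.

The function $(w_{S_0}-\Phi)/\mu_a$ attains its maximum $s>0$ over
$\overline G$ at a point $k\in G$. Then $w_{S_0}-s\mu_a-\Phi$ has the local
maximum $0$ at $k$, so $w_{S_0}-s\mu_a=\ell_k$. Hence $\ell_k=w$ at $b$ and
$c$, and $\ell_k(a)<w(a)$.

The map $\nabla\Phi$ is a homeomorphism of $\R^2$, and
$\ell_k(x)=\xi\cdot x-\Phi^*(\xi)$, where $\xi=\nabla\Phi(k)$ and $\Phi^*$ is
the convex conjugate. The gradient of this expression in $\xi$ is $x-k$.
Moving $\xi$ in the direction $-\nabla\mu_a$ therefore increases both
$\ell_k(b)$ and $\ell_k(c)$, at the rate $\mu_a(k)>0$. After a small
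displacement, $a$ is still interior to the triangle $bck$, and
\[
\ell_k(a)<w(a),\qquad\ell_k(b)>w(b),\qquad\ell_k(c)>w(c).
\]
These conditions are open. So we may also assume that $k$ lies on no line
through two nodes.

\step{Step 2. The nodes below the plane.}
Let $Z$ be the set of nodes where $w\le\ell_k$. Suppose that $x_i\in Z$ and
$k\in C_{S,i}\setminus S$. The barycentric coordinate of $k$ in $S$ is
negative for $x_i$ and positive for the other two vertices, and
\[
\sum_{x_j\in S}\mu_j(k)\,(w-\ell_k)(x_j)=w_S(k)-\Phi(k)\le0.
\]
The term $j=i$ is nonnegative, so the other two terms cannot both be
positive. This proves \eqref{eq:succ}.

Let $\mathcal A$ be the set of nodes joined to $a$ by a path that avoids $Z$,
including $a$ itself. The concave function $\ell_k-\beta$ is nonnegative on
$Z$ and at $k$. By Lemma \ref{le:top} it is nonnegative on $\mathcal A$.

\step{Step 3. Lowering the surface.}
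Let $w'\in\W$ equal $\ell_k$ on $\mathcal A$ and $w$ at the other nodes. Then
$\beta\le w'\le w$ at the nodes, and $w'(a)<w(a)$. Consider a cone $C_{S,i}$.
If $x_i\notin\mathcal A$, then $w'_S\le w_S\le\Phi$ on it by \ref{F2}. If
$x_i\in\mathcal A$, the other vertices of $S$ belong to $\mathcal A\cup Z$,
and \ref{F2} gives $w'_S\le\ell_k\le\Phi$ on it. So $w'\in\mathcal F$, which
contradicts the minimality of $w$.

\step{Step 4. Equality of the radii.}
Taking $\Phi=q$ and $\beta=q-(\rho^+)^2$ gives $\rho\le\rho^+$. Now let
$\tilde w$ attain $\rho_\Omega^+$, and let $\delta>0$. Each set
$\{p\in C_{S,i}:\tilde w_S(p)-\delta\ge q(p)\}$ is compact and disjoint from
$\Omega$. Hence $\tilde w-\delta\in\mathcal F$ for
\[
\Phi=q+K\operatorname{dist}(\cdot,\Omega)^2,\qquad
\beta=q-(\rho_\Omega^+)^2-\delta,
\]
if $K$ is large. The corresponding minimizer shows that
$\rho_\Omega^2\le(\rho_\Omega^+)^2+\delta$, and we let $\delta\to0$.
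\end{proof}

Together with \eqref{eq:excess} and Lemma \ref{le:ref}, this bounds $\rho$ by
a multiple of $\sqrt E$ for small time steps. To reach the sharp order we
remove the term $m$ from \eqref{eq:excess}.

\begin{lemma}\label{le:linear}
Let $d=2$. If some $w^0\in\W$ has slope excess at most $\kappa$, then
$\rho\le74\kappa$.
\end{lemma}

\begin{proof}
Adding the slope conditions at the two ends of an edge shows that its length
is at most $\kappa$. After a dilation we may therefore assume that $\kappa=1$
and $\dx\le1$. Let $\ell_x=q-|\cdot-x|^2$ be the tangent plane of $q$ at $x$.

\step{Step 1. Discrete paraboloids.}
For $x\in\Omega$, let
\[
\zeta(x)=\min_\Omega(w^0-\ell_x)=\min_i\big\{(w^0-q)(x_i)+|x_i-x|^2\big\}.
\]
At a minimizing node $x_i\ne x$, the derivative of $w^0-\ell_x$ towards $x$
is nonnegative and at most $1-2|x_i-x|$. So $|x_i-x|\le1/2$. It follows that
$\zeta(x')\le\zeta(x)+|x'-x|+|x'-x|^2$, and subdividing segments shows that
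$\zeta$ is $1$-Lipschitz. Also $\zeta\le w^0-q$ at the nodes. Consequently
$Q_x=w^0-\ell_x-\zeta(x)\in\W$ vanishes at a node within distance $1/2$ of
$x$. At every node, with $r=|x_i-x|$ and $e$ inward,
\begin{equation}\label{eq:Q}
Q_x(x_i)\ge r^2-r,\qquad\partial_eQ_x(x_i)\le2r+1.
\end{equation}

\step{Step 2. Discrete distance functions.}
Fix a node $o$. We apply Theorem \ref{th:min} with
\[
\Phi(p)=4R+|p-o|^2/R,\qquad\beta(p)=|p-o|,\qquad R\ge(N_x+3)D.
\]
Note that $\Phi\ge3\beta+R$. The constant $D$ belongs to $\mathcal F$, so the
minimizer $\omega$ satisfies $0\le\omega\le N_xD$. As the mesh is fixed, the
numbers $\omega_S(o)$ are bounded independently of $R$. The inequality
$\omega_S\le\Phi$ on $\R^2$ reads
$|\nabla\omega_S|^2\le16-4\omega_S(o)/R$. We fix $R$ so large that $\omega$
is $5$-Lipschitz.

Suppose that $\omega(x_i)>|x_i-o|$. Then $\omega_S(p)=\Phi(p)$ at some point
$p$ of a cone $C_{S,i}$. Otherwise the quadratic growth of $\Phi$ would allow
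us to lower $\omega(x_i)$ slightly, and by \ref{F2} this would preserve the
constraints on the cones at the other nodes. Since
$\Phi(p)-\omega(x_i)\ge3|p-o|+3D\ge3|p-x_i|$, and since this quantity is
positive, $p\ne x_i$ and
\begin{equation}\label{eq:tight}
\partial_e\omega(x_i)\ge3\quad\text{for some inward }e.
\end{equation}

Let the node $x$ maximize $\omega-|\cdot-o|$ among the nodes. Let the node
$x_i$ maximize $\omega-Q_x/10$ on $\Omega$, and put $r=|x_i-x|$. Comparing
with the zero of $Q_x$ near $x$, we get
\begin{equation}\label{eq:comp}
\omega(x)-\tfrac52\le\omega(x_i)-\tfrac1{10}(r^2-r).
\end{equation}
The choice of $x$ gives $\omega(x_i)\le\omega(x)+r$. Hence $r^2-11r\le25$,
and $r<13$. By \eqref{eq:Q}, $\partial_e\omega(x_i)\le(2r+1)/10<3$ for all
inward $e$. So \eqref{eq:tight} fails, and
$\omega(x_i)=|x_i-o|\le|x-o|+r$. Now \eqref{eq:comp} gives
$\omega(x)-|x-o|\le\frac52+\frac1{10}(11r-r^2)\le6$. Writing $\omega^o$ for
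$\omega$, we have found a $5$-Lipschitz function in $\W$ with
\[
|x_j-o|\le\omega^o(x_j)\le|x_j-o|+6\qquad\text{at all nodes}.
\]

\step{Step 3. Gluing.}
Let $F^o=\ell_o+25\,\omega^o$, and define $w\in\W$ by
\[
w(x_i)=\min\{F^o(x_i):\ o\text{ is a node},\ |o-x_i|\le11\}.
\]
With $r=|o-x_i|$ we have $(F^o-q)(x_i)\ge25r-r^2$, while the choice $o=x_i$
gives at most $150$. Thus $0\le w-q\le150$ at the nodes, and a minimizing $o$
satisfies $r\le10$. Since $\dx\le1$, this $o$ also competes at every neighbor
of $x_i$. By \ref{F2},
\[
\partial_ew(x_i)\le\partial_eF^o(x_i)\le2o\cdot e+125\le2x_i\cdot e+145.
\]
Theorem \ref{th:min} and \eqref{eq:excess} give
$\rho^2=(\rho^+)^2\le150+145^2/4<74^2$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\Omega$ be a convex polygon, and use exact exterior data. On every mesh,
\begin{equation}\label{eq:two}
\frac{T}{74}\,\rho\le E(\T,\dt)\le C\rho\qquad\text{whenever }\dt\le\hm.
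\end{equation}
For a sequence of meshes $\T_m$ with $\dx_m\to0$, the following are
equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\|v-V\|_\infty\to0$ for every problem and every sequence $\dt_m\to0$;
\item $E(\T_m,\dt_m)\to0$ for one sequence with $\dt_m\le\hm(\T_m)$;
\item $\rho(\T_m)\to0$.
\end{enumerate}
Moreover, every regular problem satisfies $\|v-V\|_\infty\le C(\dt+\dx_m)$
for all $m$ and $\dt$ if and only if $\rho(\T_m)=O(\dx_m)$.

The equivalence of (i), (ii) and (iii) also holds for the class of invariant
problems, with $E_\Omega$ and $D\dt_m\le\hm(\T_m)$ in (ii), and with
$\rho_\Omega$ in (iii).
\end{theorem}

\begin{proof}
The lower bound in \eqref{eq:two} follows from Lemmas \ref{le:ref}(a) and
\ref{le:linear}. The upper bound follows from Theorem \ref{th:upper}, since
$\dt\le\dx\le2\rho$.

For both classes, (i) implies (ii), and (iii) implies (i) by Theorem
\ref{th:upper}. The implication from (ii) to (iii) follows from
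\eqref{eq:two} for the first class, and from Lemma \ref{le:ref}(b) and
Theorem \ref{th:min} for the second.

If $\rho(\T_m)=O(\dx_m)$, Theorem \ref{th:upper} gives the linear bound.
Conversely, apply the linear bound to (R1) with $\dt\le\hm\le\dx_m$, and use
\eqref{eq:two}.
\end{proof}

\section{Test problems}\label{sec:4}

Both examples are treated analytically. We read the interpolation weights as
the transition probabilities of a random walk, as in \cite{KD}.

\paragraph{Test 1.}
Suppose that a planar mesh contains a row of triangles
$S_j=y_{j-1}y_jy_{j+1}$, $j=1,\dots,n$, where up to a translation
$y_j=(jh,0)$ for even $j$ and $y_j=(jh,\eta)$ for odd $j$. Its length is
$L=(n+1)h$. We follow the gradient along the row, as in \cite{Ku}.

Let $w$ attain $\rho$. The jump of $\nabla w$ between consecutive triangles
is orthogonal to $(h,\pm\eta)$, and has norm at most $4\rho$ by Lemma
\ref{le:radii}(d). So its first component is at most $4\rho\eta/h$. By the
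same lemma, the first component of $\nabla w$ increases by at least
$2L-4\rho$ along the row. Thus $2L\le4\rho(1+L\eta/h^2)$, and
\begin{equation}\label{eq:band}
\rho\ge\tfrac14\min\{L,h^2/\eta\}.
\end{equation}
A single row of fixed length with $\eta=O(h^2)$ therefore rules out (i) in
Theorem \ref{th:main}, whatever the rest of the mesh is. In contrast, by
Lemma \ref{le:radii}(c), flat triangles are harmless when they come from
subdividing a mesh with small $\rho$.

We now fill $\Omega=[-2,2]\times[0,2]$ with such rows, as in \cite{BA}. Let
$h=1/m$ and $\eta=1/N$ with $h^2\le\eta\le h$. The nodes are the points
$(ih,j\eta)$ with $i+j$ even, together with the points $(\pm2,j\eta)$. All
circumradii are at most $h^2/\eta$, so \eqref{eq:band} gives
$h^2/(4\eta)\le\rho\le h^2/\eta$. Writing $x=(\xi_1,\xi_2)$, consider the
invariant problem without control given by
\[
f=\big(0,\min\{1,(2-\xi_2)^+\}\big),\qquad g=0,\qquad
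\psi=\min\{|\xi_1|,2\},\qquad T=1.
\]
Then $v(0,0)=0$. Take $\dt=\eta$ and any $\lambda$ with $\lambda\dt\le1/2$.
Every foot reached from the origin is the midpoint of a horizontal edge or a
node on a vertical side. Hence
\[
V^0(0)=(1-\lambda\dt)^N\,h\,\mathbb E|X_N|,
\]
where $X$ is the simple random walk stopped at $\pm2m$. Since $N\le m^2$,
Kolmogorov's inequality shows that it stops with probability at most $1/4$.
So $\mathbb EX_N^2\ge3N/4$. Also $\mathbb EX_N^4\le3N^2$, and H\"older's
inequality gives $\mathbb E|X_N|\ge\frac38\sqrt N$. Therefore
\[
\|v-V\|_\infty\ge\tfrac38e^{-2\lambda}\frac{h}{\sqrt\eta}
\ge\tfrac38e^{-2\lambda}\sqrt\rho.
\]
Both the mixed term in \eqref{eq:FG} and the power of $\rho$ in Theorem
\ref{th:upper} are thus attained.

\begin{remark}
For $\eta=h$ the mesh is shape-regular, and the error is at least a multiple
of $\sqrt{\dx}$. This is the classical numerical diffusion of a kink. There
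is no control and $\lambda$ is arbitrary, so the bounds of
\cite[Theorem 3.2]{AM} and \cite[Theorem 3]{DN2} need more than Lipschitz
data. Their proofs identify $V$ with the cost of one discrete trajectory,
whereas the scheme averages over random ones.
\end{remark}

\paragraph{Test 2.}
Let $\Omega=[-1,1]^3$ and $h=1/m$ with $m\ge8$. Start from the uniform mesh
of $[-1,1]^2$ by right triangles with legs $h$. Consider the edge with ends
$A_0=(0,0)$ and $A_1=(h,0)$. Split each of the two adjacent triangles into
three by inserting the points $B_\pm=(h/2,\pm h^2/2)$. Apart from the two
flat triangles $A_0A_1B_\pm$, the mesh is shape-regular.

Extrude it vertically in layers of thickness $h$, and cut each prism into
three tetrahedra in the usual conforming way. Then raise by $h/2$ every node
on the vertical line over $B_+$, except the two end nodes. Each tetrahedron
has a vertical edge, so the induced piecewise affine map sends every vertical
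segment of $\Omega$ increasingly onto itself. We therefore obtain a
conforming mesh of $\Omega$. It has $\dx\le3h$, and its vertical edges have
length at least $h/2$. All volumes are at least a multiple of $h^4$, so $\hm$
is at least a multiple of $h^2$.

\emph{Small steps.} Let $w=\I[q+\zeta]$, where $\zeta=63h^2$ at the nodes
over $B_\pm$ and $\zeta=0$ at the other nodes. An inward unit vector at $x_i$
has the form $e=\sum_j\mu_j(x_j-x_i)$ with $\mu_j\ge0$, where the sum is over
the other vertices of a tetrahedron $S$. Then
\begin{equation}\label{eq:3d}
\partial_ew(x_i)-2x_i\cdot e
=\sum_j\mu_j\big(|x_j-x_i|^2+\zeta(x_j)-\zeta(x_i)\big).
\end{equation}
Let $\mu$ be the coefficient of the vertex on the same vertical line as
$x_i$, with $\mu=0$ if there is none. Let $\nu$ be the sum of the other
coefficients. The vertical component of $e$ gives $h\mu\le2+6h\nu$.

If $S$ lies over a flat triangle and $x_i$ lies over $B_\pm$, then
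\eqref{eq:3d} is at most $9h^2\mu-54h^2\nu\le18h$. In every other case, the
projection of $x_i$ is at distance at least $h/C$ from the opposite side of
the base triangle, viewed as a segment. The horizontal component of $e$ then
gives $h\nu\le C$, and \eqref{eq:3d} is at most $Ch$. By \eqref{eq:excess},
$\rho^+\le Ch$. Theorem \ref{th:upper} shows that the scheme converges for
every problem when $\dt/h^2\to0$, with error $O(\dx)$ for regular problems.

\emph{Large steps.} If $\dt\to0$ and $\dt/h^2\to\infty$, the scheme converges
for every problem by \eqref{eq:FG}.

\emph{An intermediate step.} Take (R1) with $T=1$ and $\dt=h^2$. The lines
over $B_+$ and $B_-$ are at distance $\dt$. A node $x$ on one of them, with
height in $[-3/4,3/4]$, has a foot at the midpoint of an edge $x'x''$ of
length $h$ on the other. By \eqref{eq:W} and \eqref{eq:var}, the nonnegative
nodal errors $e^n=v^n-V^n$ satisfy
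\[
e^n(x)\ge\tfrac12\big(e^{n+1}(x')+e^{n+1}(x'')\big)+h^2/4.
\]
Start at height $0$ over $B_-$. The height performs $N=h^{-2}$ independent
steps $\pm h/2$. By Kolmogorov's inequality it stays in $[-3/4,3/4]$ with
probability at least $5/9$. Therefore
\[
E(\T,h^2)\ge\frac59\,N\,\frac{h^2}4=\frac5{36}\qquad\text{for every }m\ge8.
\]
So in dimension three (ii) does not imply (i). By Theorem \ref{th:upper}, the
equality $\rho=\rho^+$ fails as well.

\section{Conclusions}\label{sec:5}

For convex polygons, with invariant dynamics or exact exterior data, we have
determined the meshes on which the SL scheme converges with no relation
between $\dt$ and $\dx$. The criterion is given by a convex program, and it
can also be checked by running the scheme on one problem with a small time
step. The sufficient condition holds in every dimension, and for invariant
problems it covers Delaunay meshes with no assumption on their angles.

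Two questions remain open. For invariant planar problems and small time
steps, our estimates place $E_\Omega$ only between multiples of
$\rho_\Omega^2$ and $\rho_\Omega+\dt$, so they do not identify the meshes with
a linear rate in that class. In dimension three and higher the error on (R1)
still controls the other errors at the same time step, but we have no
geometric condition that is both necessary and sufficient. Test 2 shows that
the forward radius alone does not provide one.

\end{document}
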